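# How Small Can a Processing Tree for a Linear Order Be? Limits of the Construction of Klauer, Singmann, and Kellen (2015)

Claude

*Autonomous unpublished manuscript*

## Abstract

Klauer, Singmann, and Kellen (2015) express a linear order on $k$ multinomial probabilities by an equivalent multinomial processing tree with $k(k+1)/2$ branches. This note determines how far that number can be reduced. If a parameter may recur along a branch, the minimum is $k^{1+o(1)}$. The construction is asymptotic and uses redundant parameters. If no parameter recurs along a branch, at least $(1/4-o(1))k^2/\ln k$ branches are needed, and $O(k^2/(\ln k)^\gamma)$ suffice for some $\gamma>0$. Both savings depend on the arithmetic of the constraint. When the probabilities are ordered relative to fixed base rates, the minimum over all trees is exactly $k(k+1)/2$ for almost every choice of base rates.

KEYWORDS: Multinomial processing tree models, order constraints, reparameterization, lower bounds

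---

A multinomial processing tree (MPT) model explains categorical responses by sequences of latent events (Batchelder & Riefer, 1999). Each sequence is a branch of a tree, and a category's probability is the total probability of the branches ending in it. The number of branches determines the length of the model equations and the number of latent counts in the usual estimation algorithm (Hu & Batchelder, 1994).

Take, for example, a respondent who guesses on a confidence scale with $k$ levels. An unrestricted choice of level takes $k$ branches. One may expect, however, that higher levels are chosen less often, so that their probabilities satisfy

$$\eta_1\ge\eta_2\ge\dots\ge\eta_k. \tag{1}$$

Knapp and Batchelder (2004) showed how to absorb linear orders on independent parameters into the tree. Klauer, Singmann, and Kellen (2015) did so for (1), where the probabilities sum to one. Their tree selects an index $i$ freely and then selects one of the first $i$ categories uniformly. It has $k(k+1)/2$ branches, and they point out that such replacements enlarge the model.

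Later work has addressed priors for reparameterized order constraints (Heck & Wagenmakers, 2016) and inference directly from inequalities or vertices (Heck & Davis-Stober, 2019). We know of no smaller exact tree for (1) in the literature, and of no lower bound beyond the trivial $k$.

We show that the optimal size depends on whether a parameter may occur more than once on a branch. The MPT class permits this, and the pair-clustering model is a familiar instance, but the trees of Klauer et al. do not use it. Without such repetition, their tree is optimal up to a logarithmic factor. With it, the exponent of $k$ drops from 2 to 1.

The next section proves these results. We then turn to orders relative to base rates, for which the original construction is almost always exactly optimal, and to the consequences for a model of confidence ratings. The discussion lists what remains open.

## The Size of Trees for a Linear Order

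Our trees are finite and have two kinds of non-terminal nodes. At a *fixed node*, the links carry non-negative real constants that sum to one. At a *parameter node*, two links carry $\theta$ and $1-\theta$. The parameters range independently over $[0,1]$, and one parameter may label many nodes. A *free choice* among $m$ options is a chain of $m-1$ nodes with distinct parameters. It has $m$ exits and realizes every distribution on them, so nodes with more than two free links are covered at no cost.

The leaves are labeled by categories $A_1,\dots,A_k$. The *size* of a tree is its number of leaves, or branches. Its *model* is the set of distributions it generates. A tree is *multilinear* if no parameter occurs twice on one branch.

Let $Q_k$ be the set of distributions satisfying (1). Write $\mathbf 1_S$ for the indicator vector of a set $S$ of indices, and put $v_i=\mathbf 1_{[1,i]}/i$. Then $Q_k$ is the simplex with vertices $v_1,\dots,v_k$ (Klauer et al., 2015, Theorems 1 and 2). Let $N(k)$ be the least size of a tree with model $Q_k$, and let $N_{\rm ml}(k)$ be the least size of a multilinear one. The number of parameters is unrestricted in both cases.

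**Theorem 1:** There is an absolute constant $C$ such that
$$k\le N(k)\le k\,2^{C\sqrt{\ln k}}.$$
The upper bound is achieved with rational constants and with no parameter occurring more than $C$ times on a branch.

Thus a bounded amount of repetition removes almost all of the growth. The second theorem shows that repetition is indispensable for this.

**Theorem 2:** There are absolute constants $C,\gamma>0$ such that, as $k\to\infty$,
$$\Big(\frac14-o(1)\Big)\frac{k^2}{\ln k}\le N_{\rm ml}(k)\le \frac{Ck^2}{(\ln k)^\gamma}.$$

Say that a tree *covers* $S\subseteq\{1,\dots,k\}$ if its model lies in $Q_k$ and contains all mixtures of the $v_i$, $i\in S$. A free choice among covering trees with disjoint parameters covers the union of their sets. This operation adds sizes and preserves multilinearity. Theorem 1 rests on the following lemma.

**Lemma 1:** Let $R\ge64$ be even, let $1\le L\le R$, and put
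$$D=\Big\{\sum_{n=1}^L d_nR^{L-n}: d_n\in\{1,3,\dots,R-1\}\Big\}.$$
If $a\ge R^{L+2}$ is an integer and $a+\max D\le k$, then $a+D$ is covered by a tree of size at most $aR^{O(1)}$. Its constants are rational, and each parameter occurs $O(1)$ times on a branch. The implied constants are absolute.

The idea is as follows. A mixture of the vertices in question is proportional to the tail function $j\mapsto P(a+X\ge j)$ of a random element $X$ of $D$. Tails are cheap to generate when $X$ is drawn digit by digit. The obstacle is the normalizing constant $a+E(X)$, which depends on the entire distribution. We let additional parameters guess conditional means of $X$. Wrong guesses are corrected to first order, and squared errors absorb the remainder, so that the order holds whether or not the guesses are right.

Three ingredients are borrowed. Treating the heaviest child separately follows Sleator and Tarjan (1983). Adding and multiplying expectations by sampling is standard for Bernoulli factories (e.g., Nacu & Peres, 2005). The final normalization is a Newton step for a reciprocal.

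**Proof of Lemma 1.** We use auxiliary trees whose leaves carry numerical scores. Write $\|f\|\le b$ if the polynomial $f$ is the expected score of a tree of size $R^{O(1)}$ with scores in $[-b,b]$. Suppose that $\|f\|\le b$ and $\|f'\|\le b'$. Three rules apply.

- Running the trees in succession and multiplying scores gives $\|ff'\|\le bb'$. Sizes multiply.
- Choosing between the trees with probabilities proportional to $b$ and $b'$, and rescaling scores, gives $\|f\pm f'\|\le b+b'$. Sizes add.
- Averaging several polynomials over a free choice preserves a common bound. Sizes add.

Sums and products preserve non-negativity of scores. Below, these operations are nested to a bounded depth, with $O(R)$ terms in each sum. This justifies the size $R^{O(1)}$ and the bounded repetition of parameters. All constants will be rational.

*Step 1: Drawing digits and guessing means.* Each odd digit $d<R$ has a plain version $d$ and a starred version $d^*$, giving $R$ letters. An *address* $I$ is a word in these letters of length $|I|\le L$. Its *key* is obtained by replacing every starred letter by the single symbol $*$.

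Each address with $|I|<L$ has parameters $\alpha_I$, $\tau_I$, and $\theta_{I,n}$ for $|I|+9<n\le L$. It also has two freely chosen distributions $\pi_I,\sigma_I$ on the odd digits. Addresses with the same key share all of these parameters. The *address process* starts at the empty word and moves from $I$ to a child $J$ with probability $p_J$, where
$$p_{Id}=\alpha_I\pi_I(d),\qquad p_{Id^*}=(1-\alpha_I)\sigma_I(d).$$
Let $H_J$ be the probability of reaching $J$, and let $d_J$ be its last digit.

For $\ell=|I|<n\le L$, define a polynomial $z_{I,n}$ as follows. If $n\le\ell+9$, it is the expected $n$th digit of the process started at $I$. Otherwise,
$$z_{I,n}=(1-\alpha_I)z_{Id^*,n}+\alpha_I(R-1)\theta_{I,n}.$$
These polynomials depend only on keys, so the choice of $d$ does not matter. Each is the expected score of a multilinear tree with at most $R^9+2L$ leaves and scores in $[0,R-1]$. Put
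$$\mu_I=\sum_{n=\ell+1}^{L}R^{\ell+1-n}z_{I,n},\qquad x_J=d_J+\mu_J/R.$$
Then $\mu_I$ has scores in $[0,R]$ and vanishes for $|I|=L$. Also $d_J\le x_J\le d_J+1$ and $\|x_J\|\le R$.

Set $\delta=R^{-9}$. Summing over the children $J$ of $I$, we obtain
$$\mu_I-\sum_Jp_Jx_J=\delta\alpha_Ie_I, \tag{2}$$
where
$$e_I=\sum_{n=\ell+10}^{L}R^{\ell+10-n}\Big((R-1)\theta_{I,n}-\sum_d\pi_I(d)z_{Id,n}\Big),\qquad\|e_I\|\le2R.$$
Indeed, the terms with $n\le\ell+9$ cancel by iterated expectation. In the other terms, the starred children cancel.

*Step 2: Correcting wrong guesses.* For $|I|<L$, put $y_d=x_{Id}-\sum_{d'}\sigma_I(d')x_{I(d')^*}$, and define
$$g_{Id}=(1-\alpha_I)y_d,\qquad g_{Id^*}=-\alpha_I\sum_{d'}\pi_I(d')y_{d'},\qquad V_I=(1-\alpha_I)\sum_d\pi_I(d)y_d^2.$$
Substitution gives
$$\sum_Jp_Jg_J=0,\qquad\sum_Jp_Jg_Jx_J=\alpha_IV_I. \tag{3}$$
Next, let
$$f_I=1-R\tau_IV_I,\qquad q_I=\sum_{I'}(e_{I'}^2+f_{I'}^2),$$
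where $I'$ runs over the prefixes of $I$, including $I$ itself. We have $\|g_J\|\le2R$, $\|f_I\|\le5R^3$, and $\|q_I\|\le29R^7$.

Define multipliers by $G_\emptyset=1$ and, for a child $J$ of $I$,
$$G_J=G_I+\delta(R\tau_Ie_Ig_J-q_I).$$
Writing $G_J-1$ as a sum of at most $L$ increments yields
$$\|G_J-1\|\le L\delta(4R^3+29R^7)\le33/R<1.$$
Hence $G_J$ is the expected score of a tree of size $R^{O(1)}$ with scores in $[0,2]$.

For every prefix $I'$ of $I$, we have the pointwise bounds $|e_{I'}|\le\sqrt{q_I}$ and $q_{I'}\le q_I\le6R^4\sqrt{q_I}$. It follows that
$$|G_I-1|\le L\delta(2R^2+6R^4)\sqrt{q_I}\le\tfrac12\sqrt{q_I}.$$
Together with $|e_If_I|\le q_I/2$, this gives $|e_I(G_I-1+f_I)|\le q_I$. Equations 2 and 3 and the bound $x_J\ge1$ now imply, for all parameter values,
$$G_I-\sum_Jp_JG_J=\delta q_I\ge0, \tag{4}$$
$$G_I\mu_I-\sum_Jp_JG_Jx_J=\delta\Big(\alpha_Ie_I(G_I-1+f_I)+q_I\sum_Jp_Jx_J\Big)\ge0. \tag{5}$$

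*Step 3: An ordered distribution.* Let $u_\ell=R^{L-\ell}$, and let $J^-$ denote the parent of $J$. Put $a_\emptyset=a$ and $a_J=a_{J^-}+d_Ju_{|J|}$. Consider
$$\xi=\mathbf 1_{[1,a]}+\sum_{J\ne\emptyset}G_JH_J\mathbf 1_{(a_{J^-},a_J]}
=\sum_I\Big(G_IH_I-\sum_{J:\,J^-=I}G_JH_J\Big)\mathbf 1_{[1,a_I]}.$$
The coefficients on the right are non-negative, by (4) for $|I|<L$ and by $G_I\ge0$ for $|I|=L$. Thus $\xi$ is non-negative and non-increasing.

Define
$$B_\ell=\sum_{|J|=\ell}G_JH_J\frac{\mu_Ju_\ell}{R},\qquad
S_\ell=B_{\ell-1}-B_\ell-\sum_{|J|=\ell}G_JH_Jd_Ju_\ell.$$
Note that $B_L=0$. Multiplying (5) by $H_Iu_\ell$ and summing over $|I|=\ell-1$ shows that $S_\ell\ge0$ for $1\le\ell\le L$.

Let $n_1=a$ and $n_\ell=R^3u_\ell$ for $2\le\ell\le L+1$. These integers decrease and satisfy $R^3u_\ell\le n_\ell\le a$. For $|J|=\ell\ge1$ and a number $t$, let
$$E_J(t)=\mathbf 1_{(a_{J^-},a_J]}-d_Ju_\ell v_{n_\ell}+\frac{tu_\ell}{R}(v_{n_{\ell+1}}-v_{n_\ell}).$$
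The coordinates of this vector sum to zero. With $M=a+B_0$, collecting the coefficients of the $v_{n_\ell}$ gives
$$\sum_{J\ne\emptyset}G_JH_JE_J(\mu_J)=\xi+\sum_{\ell=1}^LS_\ell v_{n_\ell}-Mv_a.$$

Take one more parameter $\rho$, and set $Y=(\rho/a)(2-\rho M/a)$. Because $M=a+R^{L-1}\mu_\emptyset$ has scores in $[a,2a]$, there is a tree of size $R^{O(1)}$ for $Y$ with scores in $[0,2/a]$. Moreover, $1-YM=(1-\rho M/a)^2$. Define
$$\eta=v_a+Y\sum_{J\ne\emptyset}G_JH_JE_J(\mu_J)
=(1-\rho M/a)^2v_a+Y\Big(\xi+\sum_{\ell=1}^LS_\ell v_{n_\ell}\Big). \tag{6}$$
The first expression has coordinate sum one. The second is non-negative and non-increasing. Hence $\eta\in Q_k$ for all parameter values.

*Step 4: Every required mixture is attained.* A mixture of the $v_{a+x}$, $x\in D$, is proportional to $\sum_xh(x)\mathbf 1_{[1,a+x]}$ for some distribution $h$ on $D$. We assign a digit prefix to each key recursively, starting with the empty prefix.

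At a key with prefix $w$, consider the conditional law under $h$ of the next digit. Choose this law arbitrarily if $w$ has probability zero. Let $\hat d$ be a most probable digit. Concentrate $\sigma_I$ on $\hat d$, and let $1-\alpha_I\ge2/R$ be the probability of $\hat d$. Let $\pi_I$ be the conditional law on the other digits, or any law on them if $\alpha_I=0$. Assign $w\hat d$ to the starred child key and $wd$ to each plain child key. The digits of the address process now have law $h$.

Working from long keys to short ones, set
$$\theta_{I,n}=\frac1{R-1}\sum_d\pi_I(d)z_{Id,n}\in[0,1].$$
Then all $e_I$ vanish. Distinct odd digits differ by at least two, so $|y_d|\ge1$ whenever $\pi_I(d)>0$. Therefore $V_I\ge2/R$, and $\tau_I=1/(RV_I)$ is admissible. This makes all $f_I$ vanish. All these settings depend only on keys.

We now have $q_I=0$, $G_I=1$, and $S_\ell=0$ throughout, and $\xi=\sum_xh(x)\mathbf 1_{[1,a+x]}$. With $\rho=a/M$, Equation 6 gives a distribution proportional to $\xi$, which is the required mixture.

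*Step 5: The tree.* At a fixed root, choose level $\ell\in\{1,\dots,L\}$ with probability $n_\ell/(La)$. The root's other links lead directly to categories. Their probabilities are the coordinates of
$$v_a-\frac1{La}\sum_{\ell=1}^L\mathbf 1_{[1,n_\ell]}\ \ge0.$$

After choosing $\ell$, run the address process for $\ell$ steps, reaching $J$. Then run the scored trees for $Y$, $G_J$, and $\mu_J$ in succession, obtaining scores $Y'$, $G'$, and $\mu'$. Finish with a fixed node whose distribution is
$$v_{n_\ell}+\frac{La}{n_\ell}Y'G'E_J(\mu').$$
This vector sums to one. It is non-negative, because the multiple of $v_{n_\ell}$ subtracted in the second term is at most $4LRu_\ell/n_\ell\le4/R<1$. Its support has at most $2n_\ell$ elements.

Given $J$, the three scores are independent, and $E_J$ is affine. The category probabilities are therefore exactly (6). Level $\ell$ contributes at most $R^\ell\cdot R^{O(1)}\cdot2n_\ell$ leaves, and $R^\ell n_\ell\le aR$. The total size is $aR^{O(1)}$. ∎

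**Proof of Theorem 1.** Each category needs a leaf, which gives the lower bound.

For the upper bound, we first cover $(K/2,K]$ for a large integer $K\le k$. Put $R=2^{\lceil\sqrt{\log_2K}\rceil}$, and take the largest $L$ with $R^{L+2}\le K/4$. Once $K$ exceeds an absolute constant, $R\ge64$ and $1\le L\le\sqrt{\log_2K}\le R$.

Proceeding downward from $K$, at most $K/R^L<4R^3$ intervals of $R^L$ integers contain $(K/2,K]$. Within each interval, classify the integers by the parities of the $L$ base-$R$ digits of their distance from its left end. Each of the $2^L$ classes is a translate $a+D$ with
$$a\ge K/2-2R^L\ge K/4\ge R^{L+2}.$$
By Lemma 1, $(K/2,K]$ is covered with size $K2^LR^{O(1)}=K2^{O(\sqrt{\ln K})}$.

Apply this to $K=k,\lfloor k/2\rfloor,\lfloor k/4\rfloor,\dots$, and cover the boundedly many remaining indices by fixed nodes. A free choice among all these trees has model $Q_k$ and the stated size. ∎

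**Proof of Theorem 2.** The upper bound is proved in the appendix. For the lower bound, take a multilinear tree with model $Q_k$. Its distribution at any parameter vector is a mixture of its distributions at vectors of zeros and ones. Each $v_i$ is extreme in $Q_k$ and is therefore attained at such a vector.

Fix $j$. For the $s$ branches ending in $A_j$, let $c_1,\dots,c_s$ be the products of the constants along them. At a vector of zeros and ones, branch $b$ has probability $0$ or $c_b$. Consequently, for every prime $p\in[j,k]$, the number $1/p$ is a subset sum of $c_1,\dots,c_s$.

Consider the sums $\sum_pr_p/p$ over these primes, with integers $0\le r_p<p$. They are pairwise distinct, as one sees by clearing denominators and reducing modulo each $p$. Each also has the form $\sum_bt_bc_b$ with integers $0\le t_b<k^2$. Hence
$$k^{2s}\ge\prod_{j\le p\le k}p.$$
Taking logarithms and summing over $j$ gives
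$$N_{\rm ml}(k)\ge\frac1{2\ln k}\sum_{p\le k}p\ln p.$$
By the prime number theorem, the sum is $(1+o(1))k^2/2$. ∎

The use of prime denominators to produce distinct sums is familiar from work on sums of reciprocals (Bleicher & Erdős, 1975).

### Extensions

Suppose that the categories have known positive base rates $w_1,\dots,w_k$, and that the constraint concerns preferences relative to these rates:
$$\eta_1/w_1\ge\eta_2/w_2\ge\dots\ge\eta_k/w_k. \tag{7}$$
Put $W_i=w_1+\dots+w_i$. The $i$th vertex now has coordinates $w_j/W_i$ for $j\le i$, and zero otherwise. Mixing these vertices as in Klauer et al. (2015) again takes $k(k+1)/2$ branches.

**Generic base rates.** Call the rates *generic* if $w_2/w_1,\dots,w_k/w_1$ are algebraically independent over $\mathbb Q$. This holds outside a set of Lebesgue measure zero. For such rates, not one branch can be saved.

**Theorem 3:** For generic base rates, every tree whose model is given by (7) has at least $k-j+1$ branches ending in $A_j$. The minimum size over all trees, multilinear or not, is exactly $k(k+1)/2$.

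Counting algebraically independent constants is a classical method in algebraic complexity (Bürgisser, Clausen, & Shokrollahi, 1997, chap. 5). Fiorini, Rothvoß, and Tiwary (2012) applied it to extended formulations of polygons. Here we must also show that the parameter values at a vertex cannot supply additional independent numbers.

**Proof of Theorem 3.** Choose parameter values that yield the $i$th vertex. Hold fixed those equal to $0$ or $1$, and regard the others as variables. The slack of each inequality that is tight at the vertex is a non-negative polynomial vanishing at an interior point. Its gradient there is zero. These inequalities, together with the constant sum $\sum_j\eta_j$, span all linear forms in $\eta$. Hence every $\eta_j$ has zero gradient at this point.

Fix $j$, and define $c_1,\dots,c_s$ as in the preceding proof, omitting zeros. The polynomial $\eta_j/c_1$ has coefficients in
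$$F=\mathbb Q(c_2/c_1,\dots,c_s/c_1),$$
and this remains true after substituting zeros and ones.

A critical value of a polynomial over $F$ is algebraic over $F$. Otherwise, some $F$-derivation of the field generated by the critical point would send the value to $1$, whereas the chain rule sends it to $0$.

Thus $w_j/(c_1W_i)$ is algebraic over $F$ for every $i\ge j$. So are the $k-j$ ratios $W_i/W_j$ with $i>j$, and these are algebraically independent over $\mathbb Q$. Since $F$ has transcendence degree at most $s-1$, we obtain $s\ge k-j+1$. ∎

**Integer base rates.** If the $w_j$ are integers, take a tree for (1) on $W_k$ categories and merge consecutive blocks of sizes $w_1,\dots,w_k$. Block averages of an ordered vector are ordered, so (7) holds. Conversely, any solution of (7) is obtained by spreading each $\eta_j$ evenly over its block. Hence $N(W_k)$ branches suffice, which is $k^{1+o(1)}$ for bounded integer rates. The genericity assumption in Theorem 3 cannot be dropped.

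**Partial orders.** Klauer et al. (2015) also propose mixing vertices for partial orders. This takes one branch for each non-zero coordinate of each vertex.

**Theorem 4:** For generic base rates and any partial order on the ratios $\eta_j/w_j$, the vertex mixture has minimum size among multilinear trees.

**Proof of Theorem 4.** Decomposing $(\eta_j/w_j)_j$ into its upper level sets shows that each vertex has coordinates $w_j/w(U)$ on its support $U$, where $w(U)=\sum_{i\in U}w_i$.

As rational functions of $w$, the expressions $1/w(U)$ for distinct non-empty sets $U$ have distinct hyperplanes of poles. They are therefore linearly independent. By homogeneity and genericity, their values are linearly independent over $\mathbb Q$.

As in the proof of Theorem 2, the $j$th coordinate of every vertex is a subset sum of the branch constants for $A_j$. There must thus be at least as many such branches as there are vertices with $j\in U$. ∎

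For example, suppose that $\eta_1/w_1$ must be at least as large as each other ratio. Every set containing $1$ supports a vertex, and the multilinear minimum for generic rates is $(k+1)2^{k-2}$.

### Application: Confidence Ratings in the Two-High-Threshold Model

In the model analyzed by Klauer et al. (2015), a confidence level is selected at six places. For both old and new items, it is selected after detection, after guessing "old," and after guessing "new." With $k$ levels, the unrestricted model has $6k$ branches, and their order-constrained version has $3k(k+1)$.

By Theorem 2, exact replacement of these six subtrees by multilinear trees requires at least $(3/2-o(1))k^2/\ln k$ branches. By Theorem 1, replacements with repeated parameters give an equivalent model with $k^{1+o(1)}$ branches. These statements concern replacement of the subtrees; we have not bounded the savings from reorganizing the whole model.

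## Discussion

Vertex mixing is nearly optimal for a linear order among multilinear trees, and it is exactly optimal among all trees for generic base rates. For the ordinary linear order, however, the full MPT class saves a factor of $k^{1-o(1)}$. The proofs identify the reason. A multilinear tree must store each reciprocal $1/i$ as a subset sum of its constants. A tree with repeated parameters can obtain it as a critical value, as in $\max_t t(2-it)=1/i$.

Theorem 1 is a structural result. Its constants are large and its parameters are redundant, so it does not recommend a different analysis for short rating scales. Three questions remain open: whether $N(k)/k$ is unbounded, which power of the logarithm is correct in Theorem 2, and whether nearly linear size is possible with only $k-1$ parameters.

## Appendix

We prove the upper bound in Theorem 2. The method is to cover together indices whose reciprocals are subset sums of a few common constants.

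**Lemma 2:** Let $2\le P\le k$, and let $n$ be a positive integer. Suppose that every element of a non-empty set $S\subseteq\{2,\dots,k\}$ has the form $nm$, with $m$ a product of distinct primes at most $P$. Put $g=|S|$ and $\Delta=\max S-\min S+1$. Then $S$ is covered by a multilinear tree of size
$$O(sk+s^2g+sg^3\Delta),\qquad\text{where } s=O(P+\ln k).$$

**Proof of Lemma 2.** Put $a=\min S-1$. For $i=nm\in S$, partial fractions applied to $k^3/m$ give
$$\frac1i=\frac1{nk^3}\Big(t+\sum_{p\le P}\frac{r_p}{p}\Big),$$
with integers $0\le r_p<p$ and $0\le t\le nk^3/(a+1)$.

For any positive integer $T$, there are $O(\ln(T+1))$ positive integers with total $T$ whose subset sums include $0,\dots,T$: use successive powers of two and a remainder. Apply this to the range of $t$ and to the range of each $r_p$. Since $\sum_{p\le P}\ln p=O(P)$, we obtain $s=O(P+\ln k)$ positive constants $c_q$ and distinct codes $b(i)\in\{0,1\}^s$ such that
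$$\frac1i=\sum_qc_qb_q(i),\qquad\sum_qc_q\le\frac1{a+1}+\frac P{nk^3}\le\frac1a.$$

Let $\Sigma$ be the simplex spanned by the $v_i$, $i\in S$, and let $F_i=\{\eta\in\Sigma:\eta_1=1/i\}$. This slice has at most $g^2$ vertices. For $\eta\in F_i$, the vector
$$\frac{\eta-(a/i)v_a}{1-a/i}$$
is a distribution on $(a,a+\Delta]$. Let $T_i$ be a free choice among these distributions, taken at the vertices of $F_i$. Its size is at most $g^2\Delta$.

Introduce parameters $\beta_1,\dots,\beta_s$. A fixed root has links with probabilities $ac_1,\dots,ac_s$ and one remainder link. After link $q$, read $\beta_q$, and output $v_a$ if the outcome is $1$. After outcome $0$, or after the remainder link, read the unread parameters in order. Stop with $A_1$ as soon as the outcomes on the branch agree with no code. If they form $b(i)$, continue with $T_i$. All copies of $T_i$ share their parameters.

This tree is multilinear and has size at most $sk+(s+1)(gs+1+g^3\Delta)$. At $\beta=b(i)$, it generates exactly $F_i$. At any other vector $\beta$ of zeros and ones, it generates a mixture of $v_a$ and $v_1$. By multilinearity, its whole model lies in $Q_k$.

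Finally, the part of $\Sigma$ between two consecutive slices has all its vertices in those slices. Every point of $\Sigma$ is thus a mixture of two points of $\bigcup_iF_i$. A free choice between two copies of the tree with disjoint parameters covers $S$. ∎

We use the following result of Ford (2022, Corollary 2). Let $t_j=\exp(e^j)$, and let $\omega_j(i)$ count the distinct prime factors of $i$ in $(t_j,t_{j+1}]$. Draw $i$ uniformly from $\{1,\dots,k\}$. Then the joint law of the $\omega_j(i)$ with $\lambda\le j\le\ln\ln k-\lambda$ is within total variation distance $O(\exp(-e^{\lambda/2}))$ of that of independent Poisson variables with mean one.

Take $\lambda=\frac13\ln\ln k$, and call $i$ *good* if $\omega_j(i)\ge22$ for some $j$ in this range. Let $\kappa>0$ be the probability that such a Poisson variable is at least $22$. The proportion of indices that are not good is at most
$$(1-\kappa)^{\lambda-1}+O(\exp(-e^{\lambda/2}))=O((\ln k)^{-\gamma})$$
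for some $0<\gamma<1$. Covering each of them by a fixed node costs $O(k^2/(\ln k)^\gamma)$ in total.

For each good $i$, choose a suitable $j$ and put $P=t_{j+1}$. Write $i=nm$, where $m$ is a product of $22$ distinct primes in $(P^{1/e},P]$. Then $m\ge P^8$ and $n\le k/P^8$. Group the good indices by the triple $(j,n,\lfloor m/P^2\rfloor)$. Because $P\ge\exp((\ln k)^{1/3})$, Lemma 2 applies to each group with
$$s=O(P),\qquad g\le P^2,\qquad\Delta\le nP^2\le k/P^6.$$

For fixed $j$, the number of groups is at most $\sum_{n\le k/P^8}2k/(nP^2)=O(k\ln k/P^2)$. The terms $sk$ therefore contribute $O(k^2\ln k/P)$. The group sizes sum to at most $k$, so the other terms contribute $O(kP^2+k^2/P)=O(k^2/P)$.

There are $O(\ln\ln k)$ values of $j$, so all good indices are covered with size $O(k^2/\ln k)$. A free choice among the trees constructed has model $Q_k$ and size $O(k^2/(\ln k)^\gamma)$. ∎
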